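# The Regret of Distributed Epidemic Forwarding in Delay Tolerant Networks with Multiple Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a delay tolerant network of $K$ nodes with homogeneous Poisson meetings, in which a packet held by $N_0$ sources spreads by controlled epidemic relaying. The cost is the time needed to reach a fixed fraction $\alpha<1$ of the destinations, plus a charge per copy. Singh, Altman, Kumar and Sundaresan showed that, when $N_0$ is proportional to $K$, a timer policy computed from the fluid limit has vanishing regret against the optimal full information policy. We keep their scaling of rates and costs, and assume that the initial state lies strictly inside the region where copying pays. We find the exact asymptotics of the timer's regret for every growth rate of $N_0$. We also compare the timer with all distributed policies, including those in which nodes exchange their entire histories free of charge. If $N_0\to\infty$, the timer has regret $(\kappa+o(1))/N_0$ for an explicit $\kappa=\kappa(N_0/K)>0$, and no distributed policy has a smaller constant. If $N_0$ is fixed, the regret of every distributed policy stays bounded away from zero, and one bit of memory per node strictly improves on the timer.

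## I. Introduction

In a *delay tolerant network* (DTN), mobile nodes exchange data only during occasional meetings, so a packet travels by being stored, carried and copied. We consider a packet that starts at $N_0$ sources and is wanted by $M$ destinations. The other nodes can act as relays. Each copy given to a relay shortens the delay but uses energy.

The right moment to stop copying depends on how many copies exist, and no node can observe this number. We ask how much this ignorance costs, and whether the nodes can reduce the cost by sharing what they have seen.

**Related work:** Neglia and Zhang [2] found the optimal full information policy for one destination. Singh et al. [1] did so for several destinations. They also derived from the fluid limit an open loop policy that stops copying at a fixed time. Their Theorem 4.2 states that its *regret*, the excess of its cost over the full information optimum, tends to zero when a fixed positive fraction of the nodes are sources. That theorem is our starting point. It gives no rate, and it does not cover $N_0=o(K)$.

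Altman et al. [3] and Eshghi et al. [4] obtained time threshold policies in other fluid models. Singh et al. [5] studied two-hop relaying with a partially informed source. Panda et al. [6] tracked the spread of a packet by filtering, with online control as a motivation.

Gast et al. [7] proved asymptotic optimality of open loop controls, with error bounds, for general mean field decision processes. For $K$ agents, Cecchin [8] obtained the rate $K^{-1/2}$ for the value in finite state problems. Cardaliaguet et al. [9] obtained the rate $K^{-1}$ for diffusions in a region of regularity. Jackson and Lacker [10] proved an $O(K^{-1})$ upper bound on the regret of distributed controls in convex mean field diffusion problems, where each agent sees only its own state. These results concern a fixed finite horizon, whereas with few sources our switching time grows like $\log(K/N_0)$. They also give no lower bound for agents that communicate.

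**Our Contributions:** We work in the epidemic model of [1], with $\alpha<1$ and with the initial state strictly inside the copying region (Assumption 4.1).

- We find the exact asymptotic regret of the timer (Theorem 4.1). It is $(\kappa+o(1))/N_0$ whenever $N_0\to\infty$, however slowly, and it has an explicit positive limit when $N_0$ is fixed.
- We prove a converse for all distributed policies (Theorem 4.2). If $N_0\to\infty$, none improves on the constant $\kappa$. If $N_0$ is fixed, none is asymptotically optimal, although some beat the timer.

Thus the least distributed regret has order $1/N_0$ throughout, and asymptotic optimality is possible exactly when $N_0\to\infty$.

Several tools are borrowed. Writing regret as a sum of one step losses is standard [11]. So are the description of flooding by independent exponential times [12] and the random time shift of an epidemic started by few individuals [13]. The converse uses a covariance identity of Last and Penrose [14]. The idea of bounding correlations through the probability that an input is revealed comes from Schramm and Steif [15]; see [16] for Poisson processes.

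## II. The System Model

There are $K=M+N$ nodes, of which $M$ are destinations and $N$ are relays. At time $0$ the packet is held by $N_0\ge1$ relays, called sources. Nodes with the packet are *infected*, and the others are *susceptible*.

*1) Mobility model:* Each unordered pair $f$ of nodes meets at the points of a Poisson process of rate $\lambda$, independently of other pairs. We write $(f,s)$ for a meeting of $f$ at time $s$.

*2) Communication model:* The packet can be copied only at a meeting. A copy takes no time and uses one unit of energy. All other communication at a meeting is free.

*3) Relaying model:* A susceptible destination receives the packet whenever it meets an infected node. A meeting between an infected node and a susceptible relay is a *decision*, at which the packet is either copied or *refused*. A *policy* makes each decision as a measurable function of the pair, the time, all earlier meetings, and a random seed independent of the meetings. The policy that never refuses is called *flooding*.

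*4) Information model:* Let $\mathcal C_f(s,t)$ consist of the nodes of $f$ and all nodes reachable from them by a chain of meetings at increasing times in $(s,t)$. The *view* of a pair $f$ at time $t$ is

$$\{\text{meetings }(f',s):\ s<t,\ \mathcal C_{f'}(s,t)\cap f\neq\emptyset\}.$$

This is what the two nodes know if every node hands its complete log to every node it meets. A policy is *distributed* if each decision depends on earlier meetings only through the view of the deciding pair.

Clocks, identities, model parameters and the seed are common knowledge. The class therefore includes hop limits, copy tokens, acknowledgements and any estimator fed by gossip.

### A. The Forwarding Problem

Fix $\alpha\in(0,1)$ and let $M_\alpha=\lceil\alpha M\rceil$. Let $\mathcal T_d$ be the time at which $M_\alpha$ destinations have the packet, and let $\mathcal E_c$ be the total number of copies. The cost of a policy is $\mathbb E\{\mathcal T_d+\gamma\mathcal E_c\}$.

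The regret $\Delta(\pi)$ is the cost of $\pi$ minus the least cost of any policy. We write

$$\Delta^{\rm d}=\inf\{\Delta(\pi):\pi\text{ is distributed}\}.$$

By conditioning on the seed, we may restrict this infimum to deterministic policies.

We use the scaling of [1]. The numbers $X=M/K\in(0,1)$, $Y=1-X$, $\alpha$ and $\Gamma>0$ are fixed, and

$$\lambda=1/K,\qquad \gamma=\Gamma/K,\qquad X_\alpha=\alpha X,\qquad Y_0=N_0/K.$$

Unlike in [1], $Y_0$ may vary with $K$. For $\lambda=\Lambda/K$, replace $\Gamma$ by $\Lambda\Gamma$ and divide all times and costs by $\Lambda$.

## III. Optimal Epidemic Forwarding

### A. The Reward Formulation

The state $(m,n)$ counts the infected destinations and relays. Following [1], define

$$J_0(m,n)=\sum_{j=m}^{M_\alpha-1}\frac1{\lambda(n+j)(M-j)},\qquad 
\Phi(m,n)=\sum_{j=m}^{M_\alpha-1}\frac1{\lambda(n+j)(n+j+1)(M-j)}-\gamma ,$$

with empty sums equal to zero. The function $\Phi$ is nonincreasing in both arguments. Say that a copy to a relay in state $(m,n)$ earns the *reward* $\Phi(m,n)$, and let $R(\pi)$ be the expected total reward.

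Deliveries to destinations occur at rate $\lambda(m+n)(M-m)$. While $m<M_\alpha$, each delivery lowers $J_0$ by the reciprocal of this rate. The expected total decrease of $J_0$ at deliveries is therefore $\mathbb E\mathcal T_d$. A copy to a relay lowers $J_0$ by $\Phi+\gamma$, and $J_0$ ends at zero. Hence

$$\mathbb E\{\mathcal T_d+\gamma\mathcal E_c\}=J_0(0,N_0)+\gamma M-R(\pi).\tag{1}$$

### B. The Cost of a Wrong Decision

The policy $u^*$ that copies if and only if $\Phi>0$ is optimal [1, Theorem 3.1]. We need a quantitative form of this fact.

Let $V(m,n)$ be the expected reward of $u^*$ from $(m,n)$. For $n<N$ put

$$D(m,n)=\Phi(m,n)+V(m,n+1)-V(m,n).$$

Assign the *loss* $D^+=\max(D,0)$ to a refusal, and the loss $D^-=\max(-D,0)$ to a copy. Let $\rho=(1-\alpha)X$ and $c_0=\rho/(1+\rho)$.

**Theorem 3.1.** *If $\Phi(m,n)\le0$, then $D(m,n)=\Phi(m,n)$. If $\Phi(m,n)>0$, then $D(m,n)\ge c_0\Phi(m,n)$. From any initial state $(m,n)$ and under any policy $\pi$, the expected total loss is $V(m,n)-R(\pi)$. In particular, from $(0,N_0)$ it is $\Delta(\pi)$.*

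*Proof:* See Appendix A. ∎

## IV. Asymptotically Optimal Distributed Forwarding

### A. Asymptotic Deterministic Dynamics

Write $w=(x,y)=(m,n)/K$ and $z=x+y$. The fluid counterpart of $K\Phi$ is

$$\phi(x,y)=\int_x^{X_\alpha}\frac{dr}{(y+r)^2(X-r)}-\Gamma,$$

with $\phi=-\Gamma$ for $x\ge X_\alpha$.

**Assumption 4.1.** $1\le N_0\le Y_{\max}K$, where $Y_{\max}\in(0,Y)$ is fixed and $\phi(0,Y_{\max})>0$.

Since $\phi(0,y)\to\infty$ as $y\downarrow0$, the assumption holds for large $K$ whenever $N_0=o(K)$. If instead $Y_0$ is fixed and $\phi(0,Y_0)<0$, then for large $K$ it is optimal never to copy to a relay.

Let $p=X/(1-Y_0)$ and $q=1-p$. In the fluid limit of flooding, $\dot z=z(1-z)$, and the state moves along the line

$$\omega(z)=\big(p(z-Y_0),\ Y_0+q(z-Y_0)\big).$$

The function $g(z)=\phi(\omega(z))$ is nonincreasing and has a unique zero $z^*\in(Y_0,1)$. With $\ell(z)=\log\frac z{1-z}$, the fluid reaches $w^*=\omega(z^*)$ at time

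$$\tau^*=\ell(z^*)-\ell(Y_0).$$

The *timer* $u_\tau$ copies to relays up to time $\tau$ and never afterwards. The policy of [1] is $u^\infty=u_{\tau^*}$. We write $\Delta^\infty=\Delta(u^\infty)$.

Let $\nabla\phi=(\phi_x,\phi_y)$ denote the gradient at $w^*$. Both entries are negative. Define

$$v=z^*(1-z^*),\qquad \beta=-g'(z^*)=-(p\phi_x+q\phi_y),$$

$$\sigma_1^2=v^2\,Y_0\int_{Y_0}^{z^*}\frac{dz}{z^2(1-z)^2},\qquad 
\sigma_2^2=pq\,Y_0\,\frac{(z^*-Y_0)(1-z^*)}{1-Y_0},$$

$$\sigma^2=\beta^2\sigma_1^2+(\phi_x-\phi_y)^2\sigma_2^2,\qquad \kappa(Y_0)=\frac{q\,\sigma^2}{2\beta}.\tag{2}$$

Here $\sigma_1$ measures the randomness in the speed of the epidemic, and $\sigma_2$ the randomness in its split between destinations and relays.

At $Y_0=0$ we set $\sigma_1=v$, so that $\kappa(0)=Y\beta v^2/2$. By the implicit function theorem, $w^*,\beta,\sigma_1,\sigma_2$ and $\kappa$ are continuous on $[0,Y_{\max}]$. In particular, $\kappa$ is bounded above and bounded away from zero.

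For fixed $N_0$, take $g$ and $z^*$ at $Y_0=0$. Let $W$ have the gamma distribution with shape $N_0$ and mean $1$. For $a\in\mathbb R$ define

$$Z_a=\ell^{-1}\big(\ell(z^*)+a+\log W\big),\qquad 
\Psi(a)=Y\,\mathbb E\int_{Z_a}^{z^*}g(z)\,dz .$$

The oriented integral is positive unless $Z_a=z^*$, so $\Psi(a)>0$.

### B. The Regret of the Timer

**Theorem 4.1.** *Let Assumption 4.1 hold and let $K\to\infty$.*

*(a) If $N_0\to\infty$, then $N_0\Delta^\infty-\kappa(N_0/K)\to0$.*

*(b) If $N_0$ is fixed, then $\Delta(u_{\tau^*+a})\to\Psi(a)\in(0,\infty)$ for every $a\in\mathbb R$.*

*Proof:* See Appendix B. ∎

### C. The Best Distributed Policy

**Theorem 4.2.** *Let Assumption 4.1 hold and let $K\to\infty$.*

*(a) If $N_0\to\infty$, then $N_0\Delta^{\rm d}-\kappa(N_0/K)\to0$.*

*(b) If $N_0$ is fixed, then for every $a\in\mathbb R$,*

$$0<\liminf\Delta^{\rm d}\le\limsup\Delta^{\rm d}<\Psi(a).$$

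*Proof:* See Appendix C for (a) and Appendix D for (b). ∎

**Corollary 4.1.** *Under Assumption 4.1 there are $c,C>0$ and $K_0$, independent of $N_0$, such that*

$$\frac c{N_0}\le\Delta^{\rm d}\le\Delta^\infty\le\frac C{N_0}\qquad(K\ge K_0).$$

*Along any sequence with $K\to\infty$, the following are equivalent: $N_0\to\infty$; $\Delta^\infty\to0$; $\Delta^{\rm d}\to0$; $\Delta^{\rm d}/\Delta^\infty\to1$.*

*Proof:* Every sequence has a subsequence on which $N_0$ is constant or tends to infinity. Apply the two theorems to such subsequences. ∎

**Remarks 4.1.** In the setting of [1], where $Y_0>0$ is fixed, the $o(1)$ regret becomes $(\kappa(Y_0)+o(1))/(Y_0K)$. No distributed policy lowers this constant.

The reason behind the converse is that news of a meeting travels no faster than a flooded packet. By the switching time, it has typically reached only a fraction $O(1/N_0)$ of the nodes. The proof must also exclude two other ways of gaining. Many poorly informed decisions might add up to a well informed one, or the nodes might hold the packet back while news spreads.

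*Distributed Implementation:* The policy that beats the timer in Theorem 4.2(b) uses two deadlines. A node chooses between them according to whether it held the packet at one fixed earlier time. This requires one bit of memory and no exchange of logs.

## V. Numerical Results

We evaluate (2) for the example of [1], which has $X=0.2$, $\alpha=0.8$, $\Lambda=0.05$ and $\Gamma=50$. In our units $\Gamma=2.5$. The entries below are values of the formulas, not simulation results.

| $Y_0$ | $z^*$ | $\beta$ | $\kappa$ | $\kappa/\Lambda$ |
|---|---|---|---|---|
| $0$ | $0.545$ | $14.4$ | $0.354$ | $7.1$ |
| $0.2$ | $0.583$ | $13.1$ | $0.545$ | $10.9$ |

With $Y_0=0.2$, the least distributed regret is thus asymptotically about $10.9/N_0$ in the time units of [1].

## VI. Conclusion

Under Assumption 4.1, the cost of local information in epidemic forwarding has order $1/N_0$. When $N_0\to\infty$, the timer of [1] attains the best possible constant. With a fixed number of sources, a positive regret is unavoidable and the timer is not the best distributed policy.

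We have not determined the exact asymptotics of $\Delta^{\rm d}$ for fixed $N_0$. We also make no claim for $\alpha=1$, or for two-hop relaying, where news can travel faster than the packet.

## Appendix A: Proof of Theorem 3.1

By the monotonicity of $\Phi$, we have $V=0$ wherever $\Phi\le0$. Hence $D=\Phi$ there. Conditioning on the first jump under $u^*$ gives, for $m<M$,

$$(M-m)\big(V(m,n)-V(m+1,n)\big)=(N-n)D(m,n)1_{\{\Phi(m,n)>0\}},\tag{3}$$

where the right side is zero if $n=N$.

We prove the lower bound on $D$ by downward induction on $m+n$. Suppose $\Phi:=\Phi(m,n)>0$, so that $m<M_\alpha$. Put

$$\Phi_1=\Phi(m+1,n),\qquad\Phi_2=\Phi(m,n+1),\qquad h=(M-m)(\Phi-\Phi_1)=\frac1{\lambda(m+n)(m+n+1)}.$$

Subtracting (3) at $(m,n+1)$ from (3) at $(m,n)$ yields

$$(K-m-n)D(m,n)=h+(M-m)D(m+1,n)+(N-n-1)D(m,n+1)1_{\{\Phi_2>0\}}.$$

By induction, $D(m+1,n)\ge\Phi_1-(1-c_0)\Phi_1^+$, and the last term is at least $(N-n-1)c_0\Phi_2^+$. Therefore

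$$(K-m-n)\big(D(m,n)-c_0\Phi\big)\ge(1-c_0)(M-m)(\Phi-\Phi_1^+)-c_0\big[\Phi+(N-n-1)(\Phi-\Phi_2^+)\big].\tag{4}$$

For $j<M_\alpha$ we have $M-j\ge\rho K$. Telescoping the sums that define $\Phi$ and $\Phi-\Phi_2$ gives

$$\Phi\le\frac1{\rho(m+n)}=\frac{(m+n+1)h}{\rho K},\qquad \Phi-\Phi_2\le\frac h{\rho K}.\tag{5}$$

The square bracket in (4) is thus at most $h/\rho$. It is also at most $K\Phi$. On the other hand,

$$(M-m)(\Phi-\Phi_1^+)=\min\{(M-m)\Phi,h\}\ge\rho\min\{K\Phi,h/\rho\}.$$

Since $(1-c_0)\rho=c_0$, the right side of (4) is nonnegative. This completes the induction.

Now consider, under any policy, the sum of $V(m(t),n(t))$, the rewards up to $t$, and the losses up to $t$. At a decision this sum increases by $D^+=D1_{\{\Phi>0\}}$, whichever action is taken. Decisions occur at rate $\lambda(m+n)(N-n)$, and deliveries at rate $\lambda(m+n)(M-m)$. By (3), the sum is a martingale.

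Eventually $m=M$, where $V=0$. Let $t\to\infty$, using monotone convergence for the losses and bounded convergence for the other terms. The expected total loss equals $V(m,n)-R(\pi)$. Losses are nonnegative and vanish under $u^*$, so the last assertion follows from (1). ∎

## Appendix B: Proof of Theorem 4.1

In the remaining appendices,

$$\epsilon=N_0^{-1/2},\qquad\text{so that }1/K\le\epsilon^2.$$

We write $\phi^K(w)=K\Phi(m,n)$, and $\|\cdot\|$ is the $\ell^1$ norm. Unsubscripted constants $c,C>0$ depend only on $X,\alpha,\Gamma,Y_{\max}$.

By passing to subsequences, we may assume that $Y_0$ converges. In limit statements, $p,q,z^*$ and the related quantities denote their limits.

Fix $\delta>0$ and $z_1<1$ such that $2\delta(1/X_\alpha+\Gamma)\le1$, and $2\delta<z^*<z_1-\delta$ for all $Y_0\in[0,Y_{\max}]$. We use four elementary facts.

- **(P1)** We have $-\Gamma/K\le\Phi\le1/(\rho(m+n))$. If $m+n\le\delta K$, then $\Phi\ge1/(2(m+n))$.
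- **(P2)** For each $\delta'>0$, on $\{z\ge\delta'\}$ the function $\phi$ is Lipschitz and $|\phi^K-\phi|\le C_{\delta'}/K$.
- **(P3)** On $\{z\ge\delta\}$, $|\phi^K(w)-\nabla\phi\cdot(w-w^*)|\le C(\|w-w^*\|^2+1/K)$.
- **(P4)** For $\max(\delta,Y_0)\le z\le1$, $c|z-z^*|\le|g(z)|\le C|z-z^*|$.

The upper bound in (P1) is (5). The last bound in (P1) follows from $\Phi\ge\frac1{m+n}-\frac1{n+M_\alpha}-\frac\Gamma K$. Fact (P2) is a Riemann sum estimate. Facts (P3) and (P4) follow from (P2), the smoothness of $\phi$ near $w^*$, and the monotonicity of $g$.

### A. Flooding

A bar denotes flooding, run on the same meetings as the policy under study. Let $\bar k(t)=K\bar z(t)$, and let $T_k$ be the time at which $\bar k$ reaches $k$. Then

$$T_k=\sum_{j=N_0}^{k-1}\eta_j\Big(\frac1j+\frac1{K-j}\Big),\tag{6}$$

where the $\eta_j$ are independent unit exponentials. The order in which nodes are infected is uniform and independent of these times.

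Let $w_k$ be the state when $k$ nodes are infected. Then

$$w_k=\omega(k/K)+(B_k,-B_k),$$

where $KB_k$ is a centered hypergeometric variable. It corresponds to $k-N_0$ draws from $K-N_0$ nodes, of which $M$ are marked.

**Lemma B.1.**

*(i) For all $k$, $\mathbb EB_k^4\le C/K^2$. For $N_0\le k\le z_1K$,*

$$\mathbb E\big(T_{k+1}-\tau^*-\ell(k/K)+\ell(z^*)\big)^4\le C\epsilon^4 .$$

*(ii) Let $N_0\to\infty$, and let $\xi_1,\xi_2$ be independent centered normal variables with variances $\sigma_1^2,\sigma_2^2$. Then $B_k/\epsilon\Rightarrow\xi_2$ whenever $k/K\to z^*$. For each fixed $L\ge0$,*

$$\epsilon^{-1}\big(\bar w(\tau^*-L\epsilon)-w^*\big)\Rightarrow(\xi_1-vL)(p,q)+\xi_2(1,-1).$$

*(iii) If $N_0$ is fixed, then $\bar w(\tau^*+a)\Rightarrow(XZ_a,YZ_a)$, jointly for any finite set of values of $a$.*

*Proof:* (i) The fourth central moment of a hypergeometric variable is at most that of the corresponding binomial variable [17, Theorem 4]. This gives the first bound.

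By (6), $\mathbb ET_{k+1}=\ell(k/K)-\ell(Y_0)+O(1/N_0)$. The variance of $T_{k+1}$ is at most $C\sum_{j\ge N_0}j^{-2}\le C\epsilon^2$. Its fourth cumulant is at most $C\sum_{j\ge N_0}j^{-4}\le C\epsilon^6$. This gives the second bound.

(ii) The first claim is the hypergeometric central limit theorem, since

$$\operatorname{Var}(KB_k)=(k-N_0)\,pq\,\frac{K-k}{K-N_0-1}.$$

Next let $k/K=z^*+s\epsilon+o(\epsilon)$. Then $(\mathbb ET_k-\tau^*)/\epsilon\to s/v$ and

$$N_0\operatorname{Var}T_k=N_0\sum_{j=N_0}^{k-1}\frac{K^2}{j^2(K-j)^2}\to\frac{\sigma_1^2}{v^2}.$$

This includes the case $Y_0\to0$. The bound on the fourth cumulant gives Lyapunov's condition, so $T_k$ is asymptotically normal.

Since $\{\bar k(t)\ge k\}=\{T_k\le t\}$, we obtain $(\bar z(\tau^*-L\epsilon)-z^*)/\epsilon\Rightarrow\xi_1-vL$. The joint limit follows because $(B_k)$ is independent of $\bar k(\cdot)$.

(iii) Use the same $\eta_j$ for all $K$. The sum $\sum_{j=N_0}^{k-1}\eta_j/j$ is the time taken by a unit rate Yule process to grow from $N_0$ to $k$. Such a process, divided by $N_0e^t$, converges almost surely to a variable distributed as $W$ [18, Chapter III]. Thus the sum minus $\log(k/N_0)$ tends to $-\log W$.

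For $k=\lfloor zK\rfloor$ with $0<z<1$, the other part of (6) tends in probability to $-\log(1-z)$. Hence

$$T_{\lfloor zK\rfloor}-\tau^*\to\ell(z)-\ell(z^*)-\log W$$

in probability. Inverting this monotone relation gives $\bar z(\tau^*+a)\to Z_a$ in probability. Finally, $B_{\bar k(\tau^*+a)}\to0$ by (i) and independence. ∎

### B. The Timer

Given the first $k$ infected nodes, the next one under flooding is a relay with probability $q_k=q+KB_k/(K-k)$.

The policy $u_\tau$ collects the rewards of flooding up to time $\tau$. The policy $u^*$ collects exactly the positive rewards of flooding. By (1) and independence,

$$\Delta(u_\tau)=\sum_{k=N_0}^{K-1}r_k,$$

where

$$Kr_k=\mathbb E\big[q_k\phi^K(w_k)^+\big]\,\mathbb P(T_{k+1}>\tau)+\mathbb E\big[q_k\phi^K(w_k)^-\big]\,\mathbb P(T_{k+1}\le\tau).\tag{7}$$

*Part (a).* Take $\tau=\tau^*$.

For $k<\delta K$, we have $\ell(z^*)-\ell(k/K)\ge c\log(K/k)$. By (P1), Lemma B.1(i) and Markov's inequality,

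$$r_k\le\frac{C\epsilon^4}{k\log^4(K/k)}.\tag{8}$$

These terms sum to $O(\epsilon^4)$ and can be ignored.

For $k\ge\delta K$, put $s_k=(k/K-z^*)/\epsilon$. By (P2) and Lemma B.1(i), the difference $\phi^K(w_k)-g(k/K)$ has $L^4$ norm at most $C\epsilon$. If $s_k\le0$, then (P4) and Markov's inequality give

$$\mathbb E\phi^K(w_k)^+\le C\epsilon(1+|s_k|),\qquad 
\mathbb E\phi^K(w_k)^-\le\frac{C\epsilon}{(1+|s_k|)^3},\qquad 
\mathbb P(T_{k+1}>\tau^*)\le\frac C{(1+|s_k|)^4}.$$

For $s_k\ge0$ the same bounds hold with the positive and negative parts exchanged, and with the event $\{T_{k+1}\le\tau^*\}$. When $k>z_1K$, we bound this event using $T_{k+1}\ge T_{\lfloor z_1K\rfloor+1}$ and $s_k\le1/\epsilon$. In all cases,

$$Kr_k/\epsilon\le C(1+|s_k|)^{-3}.$$

Put $\xi=(\phi_x-\phi_y)\xi_2$. If $s_k\to s$, then (P3), Lemma B.1(ii) and the fourth moment bound give

$$Kr_k/\epsilon\to q\,\mathbb E\big[(\xi-\beta s)^+1_{\{\xi_1<s\}}+(\xi-\beta s)^-1_{\{\xi_1\ge s\}}\big].$$

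The points $s_k$ have spacing $1/(K\epsilon)\to0$. By dominated convergence, $N_0\Delta^\infty$ tends to the integral of the last expression over $s\in\mathbb R$. That integral is

$$\frac q{2\beta}\,\mathbb E(\xi-\beta\xi_1)^2=\kappa .$$

*Part (b).* Take $\tau=\tau^*+a$. If $k/K\to z\in(0,1)$, then (P2) and Lemma B.1 give

$$Kr_k\to Y\big[g(z)^+\,\mathbb P(Z_a<z)+g(z)^-\,\mathbb P(Z_a\ge z)\big].$$

For $k\ge\delta'K$, the terms $Kr_k$ are bounded by (P1). For sufficiently small $\delta'$, depending on $a$, the bound (8) holds for $k<\delta'K$. Those terms sum to $O(\log^{-3}(1/\delta'))$, uniformly in $K$.

Hence $\Delta(u_\tau)$ tends to the integral of the displayed limit over $(0,1)$, and this integral is finite. By Fubini's theorem it equals $\Psi(a)$. ∎

## Appendix C: Proof of Theorem 4.2(a)

The upper bound follows from Theorem 4.1(a), because the timer is distributed. For the lower bound, choose deterministic distributed policies $\pi$ with

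$$\Delta(\pi)\le\Delta^{\rm d}+\epsilon^3\le C\epsilon^2.\tag{9}$$

For any policy, let $A_f(t)$ be the indicator that a meeting of $f$ at time $t$ would result in a copy to a relay. Put

$$U(t)=K^{-2}\sum_fA_f(t).$$

Then $y(t)$ has drift $U(t)$. Also $U\le z(Y-y)$, with equality when no relay would be refused.

The proof uses three lemmas. The first shows that $U$ is nearly uncorrelated with the fluctuations of flooding. The second bounds the loss near the switching point. The third shows that a policy satisfying (9) arrives there close to flooding.

We use the following case of [14, Theorem 1.5], with time ordered backwards. For a function $F$ of the meetings in $(0,T)$, let $\partial_{f,s}F$ be its change when the meeting $(f,s)$ is added. Let $\mathcal H_s$ be generated by the meetings in $(s,T)$. For square integrable $F$ and $F'$,

$$\operatorname{Cov}(F,F')=\lambda\sum_f\int_0^T\mathbb E\Big[\mathbb E[\partial_{f,s}F\mid\mathcal H_s]\;\mathbb E[\partial_{f,s}F'\mid\mathcal H_s]\Big]ds.\tag{10}$$

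**Lemma C.1.** *Consider a deterministic distributed policy and times $t,t'<T$. Let $F$ be a function of $(\bar m(t'),\bar n(t'))$ that is $1$-Lipschitz in the $\ell^1$ norm. Then*

$$|\operatorname{Cov}(U(t),F)|\le\big(2N_0e^{3T}/K\big)^{1/2}.$$

*Proof:* The view of $f$ at time $t$ contains all earlier meetings of the two nodes. It also determines the view at each meeting that it contains. By induction over these meetings, it determines whether the two nodes are infected. So $A_f(t)$ is a function of this view.

Adding a meeting $(f',s)$ leaves the view unchanged unless $\mathcal C_{f'}(s,T)\cap f\ne\emptyset$. This event belongs to $\mathcal H_s$, so we may insert its indicator in (10) for the pair $A_f(t),F$. Apply the Cauchy–Schwarz inequality, then (10) for $\operatorname{Var}A_f(t)\le1/4$, and then Jensen's inequality. This gives

$$\operatorname{Cov}(A_f(t),F)^2\le\frac\lambda4\sum_{f'}\int_0^T\mathbb E\big[1_{\{\mathcal C_{f'}(s,T)\cap f\neq\emptyset\}}(\partial_{f',s}F)^2\big]ds.$$

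At most $K|\mathcal C_{f'}(s,T)|$ pairs $f$ intersect $\mathcal C_{f'}(s,T)$.

Let $I_{f',s}$ indicate that flooding has reached a node of $f'$ before time $s$. The added meeting changes the flooded set only if $I_{f',s}=1$, and only inside $\mathcal C_{f'}(s,T)$. Hence

$$|\partial_{f',s}F|\le I_{f',s}\,|\mathcal C_{f'}(s,T)|.$$

The two factors are independent, since they depend on meetings before and after $s$ respectively.

Flooding is dominated by a unit rate Yule process $\mathcal Y$. Both $e^{-t}\mathcal Y$ and $e^{-3t}\mathcal Y(\mathcal Y+1)(\mathcal Y+2)$ have constant mean. Therefore

$$\lambda\sum_{f'}\mathbb EI_{f',s}\le\mathbb E\bar k(s)\le N_0e^s,\qquad 
\mathbb E|\mathcal C_{f'}(s,T)|^3\le24e^{3(T-s)}.$$

Summing over $f$, we obtain

$$\sum_f\operatorname{Cov}(A_f(t),F)^2\le6KN_0\int_0^Te^{s+3(T-s)}ds\le3KN_0e^{3T}.$$

The lemma follows from the Cauchy–Schwarz inequality over the fewer than $K^2/2$ pairs. ∎

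**Lemma C.2.** *There is a constant $C_1$ with the following property. Fix $L\ge1$, put $\theta=C_1L\epsilon$, and let $N_0$ be large. Start the network from a state $w(0)$ with*

$$\|w(0)-w^*\|\le3L\epsilon,\qquad \phi_0:=\nabla\phi\cdot(w(0)-w^*)\ge0.$$

*Then, under every policy, the expected total loss is at least*

$$\frac q{2\beta}\,\mathbb E\Big(\phi_0-\frac\beta q\int_0^\theta U(t)\,dt\Big)^2-C_L\epsilon^{5/2}.$$

*The constant $C_L$ does not depend on the state or the policy.*

*Proof:* Choose $C_1$ so that $|\phi_x|pv\,\theta\ge\phi_0+\epsilon$ for all such states. This is possible because $\phi_0\le CL\epsilon$.

Write $O_r(b)$ for a term whose supremum over $[0,\theta]$ has $L^r$ norm at most $C_{L,r}\,b$. Let $\hat x,\hat y$ be the increments of $x,y$ from time $0$.

The number of jumps in $[0,\theta]$ is dominated by a Poisson variable of mean $K\theta$. Hence $\|w-w^*\|=O_r(\epsilon)$ for every $r$. By the Burkholder–Davis–Gundy inequality, the martingale parts of $\hat x$ and $\hat y$ are $O_4(\sqrt{\theta/K})=O_4(\epsilon^{3/2})$.

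At $w^*$ we have $z(X-x)=pv$ and $z(Y-y)=qv$. Therefore

$$\hat x(t)=pvt+O_4(\epsilon^{3/2}),\qquad 
\hat y(t)=\int_0^tU(s)\,ds+O_4(\epsilon^{3/2})\le qvt+O_4(\epsilon^{3/2}).\tag{11}$$

By (P3), (11) and $\phi_x<0$,

$$\phi^K(w(t))=\phi_0+\phi_x\hat x(t)+\phi_y\hat y(t)+O_4(\epsilon^2)\le\phi_0-\frac\beta q\,\hat y(t)+O_4(\epsilon^{3/2}).\tag{12}$$

Since $\int_0^\theta\hat y(t-)\,d\hat y(t)=\hat y(\theta)^2/2-\hat y(\theta)/(2K)$, the reward earned in $[0,\theta]$ satisfies

$$\int_0^\theta\phi^K(w(t-))\,d\hat y(t)\le\phi_0\hat y(\theta)-\frac\beta{2q}\,\hat y(\theta)^2+O_1(\epsilon^{5/2}).\tag{13}$$

By monotonicity of $\Phi$, the reward earned after $\theta$ is at most $\phi^K(w(\theta))^+$. The choice of $C_1$ and the equality in (12) give $\phi^K(w(\theta))\le-\epsilon+O_4(\epsilon^{3/2})$. Since $(b-\epsilon)^+\le b^4/\epsilon^3$ for every real $b$, this later reward has mean at most $C_L\epsilon^3$.

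To bound $V$ from below, consider the timer with deadline $t_1=\phi_0/(\beta v)\le\theta$. For this policy, (11)–(13) hold with equality on $[0,t_1]$, and $\hat y(t_1)=q\phi_0/\beta+O_4(\epsilon^{3/2})$. Hence

$$V\ge\frac q{2\beta}\,\phi_0^2-C_L\epsilon^{5/2}.$$

By Theorem 3.1 and (13), the expected loss of any policy is at least

$$\frac q{2\beta}\,\mathbb E\Big(\phi_0-\frac\beta q\,\hat y(\theta)\Big)^2-C_L\epsilon^{5/2}.$$

By (11), replacing $\hat y(\theta)$ with $\int_0^\theta U$ changes this by at most $C_L\epsilon^{5/2}$. ∎

**Lemma C.3.** *Assume (9), fix $L\ge1$, and put $t_-=\tau^*-L\epsilon$. For large $N_0$ there is an event $\mathcal G$, determined by the meetings up to $t_-$, on which $w(t_-)$ satisfies the hypotheses of Lemma C.2. Moreover,*

$$\mathbb P(\mathcal G^c)\le C/L^2,\qquad 
\mathbb E\big[1_{\mathcal G}\|\bar w(t_-)-w(t_-)\|\big]\le C\epsilon/L,$$

*where $C$ does not depend on $L$.*

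*Proof:* Let $c_1=\min\{1,\ \beta v/(2\max(|\phi_x|,|\phi_y|))\}$. Let $\mathcal G_0$ be the event that

$$\bar k(s)\le2N_0e^s\ \text{ for all }s\le t_-,\qquad 
\|\bar w(t_-)-w^*+Lv\epsilon(p,q)\|\le c_1L\epsilon .$$

For a Yule process started from $N_0$, the martingale $e^{-s}\mathcal Y(s)$ has variance at most $N_0$. By Doob's inequality, the first condition fails with probability at most $1/N_0$. Lemma B.1(ii) and Chebyshev's inequality handle the second condition. Thus $\mathbb P(\mathcal G_0^c)\le C/L^2$ for large $N_0$.

On $\mathcal G_0$ we have $\nabla\phi\cdot(\bar w(t_-)-w^*)\ge\beta vL\epsilon/2$. By (P3) and monotonicity, $\phi^K(\bar w(s))\ge\beta vL\epsilon/4$ for all $s\le t_-$ when $N_0$ is large.

Use this bound when $\bar k(s)>\delta K$, and use (P1) otherwise. We get $\Phi(\bar m(s),\bar n(s))\ge cL\epsilon/\bar k(s)$. Hence, for a constant $c_2>0$ independent of $L$,

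$$\Phi(\bar m(s),\bar n(s))\ge c_2L\epsilon^3e^{-s}\qquad\text{for all }s\le t_-\text{, on }\mathcal G_0.\tag{14}$$

Let $\tau'$ be the minimum of $t_-$ and the first time at which the inequality in (14) fails. Then $\tau'=t_-$ on $\mathcal G_0$.

Every node infected under $\pi$ is also infected under flooding, and $\Phi$ is nonincreasing. By Theorem 3.1, a refusal at a time $s\le\tau'$ therefore has loss at least $c_0c_2L\epsilon^3e^{-s}$. It follows from (9) that

$$\mathbb E\sum_{\text{refusals at }s\le\tau'}e^{-s}\le\frac{\Delta(\pi)}{c_0c_2L\epsilon^3}\le\frac C{L\epsilon}.\tag{15}$$

Let $d(t)=K\|\bar w(t)-w(t)\|$ count the nodes infected under flooding but not under $\pi$. It can increase, by one, only at a refusal or at a meeting involving one of these $d(t)$ nodes. Meetings of the latter kind have total rate at most $d(t)$. Hence

$$e^{-t}d(t)-\sum_{\text{refusals at }s\le t}e^{-s}$$

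is a supermartingale starting at zero. Stop it at $\tau'$, and use (15) together with $e^{\tau^*}\le CK\epsilon^2$. This gives

$$\mathbb E\big[1_{\mathcal G_0}\,d(t_-)/K\big]\le C\epsilon/L.$$

Take $\mathcal G=\mathcal G_0\cap\{d(t_-)\le L\epsilon K\}$. Markov's inequality gives the bound on $\mathbb P(\mathcal G^c)$. On $\mathcal G$ we have $\|w(t_-)-w^*\|\le3L\epsilon$. Finally, $\nabla\phi\cdot(w(t_-)-w^*)\ge0$, because $w\le\bar w$ coordinatewise and both entries of $\nabla\phi$ are negative. ∎

We now complete the proof. Fix $L\ge1$ and $b\ge1$, and define

$$\zeta=\frac{\nabla\phi\cdot(\bar w(t_-)-w^*)}\epsilon-\beta vL,\qquad 
\chi=\frac{\nabla\phi\cdot(w(t_-)-\bar w(t_-))}\epsilon,$$

$$\Theta=\frac\beta{q\epsilon}\int_{t_-}^{t_-+\theta}U(t)\,dt-\beta vL .$$

Then $|\Theta|\le CL$. By Lemma B.1(ii), $\zeta\Rightarrow\zeta_\infty\sim\mathcal N(0,\sigma^2)$.

Losses are nonnegative, so we may discard those before $t_-$ and those outside $\mathcal G$. Applying Lemma C.2 conditionally on the meetings up to $t_-$ gives

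$$N_0\Delta(\pi)\ge\frac q{2\beta}\,\mathbb E\big[1_{\mathcal G}(\zeta+\chi-\Theta)^2\big]-C_L\epsilon^{1/2}.\tag{16}$$

Let $h=\max(-b,\min(\zeta,b))$. Use $s^2\ge2hs-h^2$ with $s=\zeta+\chi-\Theta$, and note that $2h\zeta-h^2\ge h^2$. Lemma C.3 then yields

$$\begin{aligned}
\mathbb E\big[1_{\mathcal G}(\zeta+\chi-\Theta)^2\big]
&\ge\mathbb Eh^2-2\,\mathbb E[h\Theta]-2b\,\mathbb E[1_{\mathcal G}|\chi|]-(b^2+CbL)\,\mathbb P(\mathcal G^c)\\
&\ge\mathbb Eh^2-2\,\mathbb E[h\Theta]-Cb^2/L .
\end{aligned}\tag{17}$$

As a function of $(\bar m(t_-),\bar n(t_-))$, $h$ is Lipschitz with constant $C/(K\epsilon)$. Apply Lemma C.1 with $T=\tau^*+1$, so that $e^T\le CK/N_0$. For $t_-\le t\le t_-+\theta$, it gives

$$|\operatorname{Cov}(U(t),h)|\le\frac C{K\epsilon}\cdot\frac K{N_0}=C\epsilon .$$

Thus $|\operatorname{Cov}(\Theta,h)|\le CL\epsilon$. Also $\mathbb Eh\to0$, by the symmetry of $\zeta_\infty$. Hence $\mathbb E[h\Theta]\to0$.

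Combining (16) and (17),

$$\liminf N_0\Delta(\pi)\ge\frac q{2\beta}\Big(\mathbb E\min(\zeta_\infty^2,b^2)-Cb^2/L\Big).$$

Let $L\to\infty$ and then $b\to\infty$. The right side tends to $q\sigma^2/(2\beta)=\kappa$. By (9), the same lower bound holds for $N_0\Delta^{\rm d}$. ∎

## Appendix D: Proof of Theorem 4.2(b)

### A. The Lower Bound

Write $\Delta^{\rm d}(K,r)$ for the least distributed regret with $r$ sources. There is an integer $r>N_0$ such that

$$\liminf_{K\to\infty}\Delta^{\rm d}(K,r)>0.$$

Otherwise we could choose $K_r\ge r^2$ with $r\Delta^{\rm d}(K_r,r)\to0$, contradicting part (a).

Fix such an $r$. Let $E$ be the event that the first $r-N_0$ nodes reached by flooding are all relays. Then $\mathbb P(E)\to Y^{r-N_0}>0$. Consider any distributed policy, and take $K\ge r/\delta$. On $E$ there are two cases.

If the policy refuses at or before $T_r$, its first refusal occurs in a state $(0,n)$ with $n<r$. By (P1) and Theorem 3.1, the loss is at least $c_0/(2r)$.

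Otherwise the state at $T_r$ is $(0,r)$. Every later view is determined by the meetings up to $T_r$ together with the view formed from later meetings alone. Treating the past as a seed, the continuation is thus a distributed policy for a network with $r$ sources. By the strong Markov property and Theorem 3.1, its conditional expected loss is at least $\Delta^{\rm d}(K,r)$.

Consequently,

$$\Delta^{\rm d}(K,N_0)\ge\mathbb P(E)\min\Big\{\frac{c_0}{2r},\ \Delta^{\rm d}(K,r)\Big\},$$

and the right side has a positive lower limit.

### B. Improving on the Timer

Fix $a$ and let $\tau=\tau^*+a$, which exceeds $2$ for large $K$. For $j\in\{1,2\}$ and $0<|\theta|<1$, define a distributed policy $\pi_{j,\theta}$ as follows. Nodes that hold the packet at time $\tau-j$ use the deadline $\tau+\theta$. All other nodes use the deadline $\tau$.

Let $I$ be the interval between $\tau$ and $\tau+\theta$. The policies $\pi_{j,\theta}$ and $u_\tau$ both flood before $I$, and neither copies to relays after $I$. The expected reward of either policy during $I$ is $\mathbb E\int_I\phi^K(w(s))U(s)\,ds$, where

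$$U=\begin{cases}z\,1_{\{\theta<0\}}\,(Y-y)&\text{under }u_\tau,\\[2pt]
\big(z\,1_{\{\theta<0\}}+\operatorname{sgn}(\theta)\,\bar z(\tau-j)\big)(Y-y)&\text{under }\pi_{j,\theta}.\end{cases}$$

By (P1) and $U\le z$, both integrands are bounded in absolute value by $1/\rho+\Gamma$.

Under either policy, for $s\in I$, the state $w(s)$ lies coordinatewise between $\bar w(\tau-|\theta|)$ and $\bar w(\tau+|\theta|)$. The expected distance between these two points is at most $|\theta|$.

On the event $\{\bar z(\tau-1)\ge\delta'\}$, we may therefore use (P2) to replace $w(s)$ by $\bar w(\tau)$ and $\phi^K$ by $\phi$ in each integrand. The mean error is at most $C_{\delta'}(|\theta|+1/K)$. The complementary event has limiting probability $\mathbb P(Z_{a-1}<\delta')$, which tends to zero with $\delta'$. Lemma B.1(iii) now gives

$$\lim_{\theta\to0}\ \limsup_{K\to\infty}\Big|\frac{R(\pi_{j,\theta})-R(u_\tau)}\theta-YQ_j\Big|=0,\qquad 
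Q_j:=\mathbb E\big[g(Z_a)(1-Z_a)Z_{a-j}\big].\tag{18}$$

It remains to show that $Q_1$ and $Q_2$ are not both zero. With $o=\exp\ell(Z_{a-1})$,

$$\frac{Z_{a-2}}{Z_{a-1}}=\frac{1+o}{e+o},$$

which is strictly increasing in $W$. Let $\nu$ be the value of this ratio when $Z_a=z^*$. As $W$ increases, $g(Z_a)$ changes sign from positive to negative at exactly that point. Hence $g(Z_a)(Z_{a-2}-\nu Z_{a-1})<0$ almost surely, and so $Q_2-\nu Q_1<0$.

Choose $j$ with $Q_j\ne0$, and a sufficiently small $\theta$ of the same sign as $Q_j$. By (1), (18) and Theorem 4.1(b),

$$\limsup\Delta^{\rm d}\le\limsup\Delta(\pi_{j,\theta})\le\Psi(a)-\tfrac12Y|\theta Q_j|<\Psi(a).\qquad∎$$
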